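# The Query Complexity of Well-Supported Correlated Equilibrium in Binary-Action Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many payoff queries a randomized algorithm needs to find an $\epsilon$-well-supported correlated equilibrium of an arbitrary $n$-player binary-action game. The answer is $\tilde\Theta(n^{7/4})$ for every fixed $0<\epsilon<\frac12$, and $\tilde\Theta(n)$ for every fixed $\frac12<\epsilon<1$. Goldberg and Roth, who introduced this solution concept, proved a linear lower bound and left its complexity open.

Our algorithms depend polynomially on $1/\epsilon$ and are computationally efficient. The $n^{7/4}$ lower bound holds for games that are solvable by iterated strict dominance. Consequently, $\frac74$ is also the exact exponent for solving such games when the dominance margin is a constant at most $\frac12$.

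## 1 Preliminaries

A game with many players is too large to read in full, so one asks how many of its payoffs must be inspected to solve it. Goldberg and Roth [9] showed that logarithmically many queries yield an approximate correlated equilibrium of a binary-action game. Such an equilibrium may give a player very bad advice, provided it does so rarely. They therefore introduced *well-supported* correlated equilibrium, in which every recommendation that is ever made must be nearly optimal. This paper determines the price of that requirement.

**Notation.** There are $n\ge2$ players, each choosing from $\{0,1\}$, with payoff functions $u^i:\{0,1\}^n\to[0,1]$. A query names a pure profile and returns all $n$ payoffs.

An *action* is a pair $c=(i,j)$ of a player and a choice, so there are $2n$ actions. We identify a pure profile with its set of $n$ actions. For a set $B$ of actions, $\mathbf 1_B$ is its indicator vector and $y(B)=\sum_{c\in B}y_c$. Vector inequalities are coordinatewise. For a product distribution $x$, let $x_c$ be the probability of $c=(i,j)$, and let
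$$g_c(x)=u^i(j,x^{-i})-u^i(1-j,x^{-i})\in[-1,1]$$
be the *advantage* of $c$. The notation $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$.

### 1.1 Well-supported correlated equilibrium

A *mixture* is a finite nonnegative combination $\nu=\sum_x\nu_x\,x$ of product distributions, not necessarily normalized. Write $\nu(c)=\sum_x\nu_xx_c$. The *surplus* of $\nu$ at accuracy $\epsilon$ is the vector with coordinates
$$\mathrm{sur}^\epsilon_c(\nu)=\sum_x\nu_x\,x_c\,(g_c(x)+\epsilon).$$

A distribution $\nu$ is an *$\epsilon$-well-supported correlated equilibrium* ($\epsilon$-WSCE) if $\mathrm{sur}^\epsilon(\nu)\ge0$. This is the definition of [9]: conditional on any recommendation of positive probability, deviating gains at most $\epsilon$. Surplus is linear in $\nu$, so it suffices to find a nonzero mixture with nonnegative surplus.

Call an action *$\Delta$-dominated* if its advantage is at most $-\Delta$ against every profile of surviving actions. A game is *$\Delta$-dominance-solvable* if repeatedly deleting such actions leaves a single profile.

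**Observation 1** *For $\epsilon<\Delta$, an $\epsilon$-WSCE gives probability zero to every action deleted in this way.*

Indeed, the first deleted action with positive probability would have negative surplus.

### 1.2 Related work

The closest work is that of Goldberg and Roth [9]. They prove an $\Omega(n)$ lower bound for $\epsilon$-WSCE for every $\epsilon<1$ (their Theorem 4), and an upper bound polynomial in the description length of the game. They ask whether the lower bound can be improved, and what happens for unrestricted games. We know of no published improvement in either direction.

Neighboring problems are exponentially hard. These include deterministic approximate correlated equilibrium and exact correlated equilibrium [2, 10], as well as approximate Nash equilibrium [1, 5]. The swap-regret algorithms of [6, 13] control regret averaged over recommendations, which says nothing about a rare recommendation.

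Wu, Xu and Yao [15] and Wang, Kong, Bai and Jin [14] study how to avoid iteratively dominated actions. For binary actions and constant margin, iterated best response [14] finds a surviving profile with $\tilde O(n)$ samples per round of elimination, hence $\tilde O(n^2)$ in the worst case.

We borrow several tools:

- Estimating every player's incentives from shared random profiles is from [9].
- Assembling an equilibrium from product distributions by a duality argument follows Papadimitriou and Roughgarden [12].
- Appendix A uses the recursive variance reduction of [7, 11].
- Our lower bound starts from a chain like the path game of [9]. Making ambitious queries uninformative is similar in spirit to the wall function of [3].

### 1.3 Our results and techniques

For fixed $\epsilon$, the randomized query complexity of $\epsilon$-WSCE is as follows.

| Accuracy | Lower bound | Upper bound |
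|---|---|---|
| $0<\epsilon<\frac12$ | $\Omega(n^{7/4}/\log n)$ (Theorem 2) | $\tilde O(n^{7/4})$ (Theorem 3) |
| $\frac12<\epsilon<1$ | $\Omega(n)$ [9] | $\tilde O(n)$ (Theorem 1) |

Section 2 gives a basic step. It turns a profile $f$ into a mixture whose only deficits are tiny and lie on $f$, and which has substantial surplus on another profile $f'$. Chaining $O(n)$ steps produces a WSCE. For small $\epsilon$ a step costs $\tilde O(n)$ queries, because every unused action must be tested.

To do better, one can make about $r$ random players tremble in each query, so that a step costs $\tilde O(n/r)$. But trembles can distort incentives, and the algorithm has to learn which ones do. We show that this learning costs $\tilde O(nr^3)$ in total. Balancing $n^2/r$ against $nr^3$ gives $r=n^{1/4}$. The lower bound shows that no other method does better.

## 2 Bounds for the query complexity of $\epsilon$-WSCE, $\epsilon>\frac12$

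A *$\beta$-oracle* for a set $M$ of players takes a product distribution $x$. For each action $c$ of a player in $M$, it returns $\hat g_c\in[-1,1]$ with $|\hat g_c-g_c(x)|\le\beta$. The two estimates for each player sum to zero.

> **RELAX$(f,M)$**
>
> Parameters: $\alpha,\delta\in(0,\frac12]$; $\theta=\alpha^3/(4n)$; $T=\lceil8\alpha^{-2}\ln(1/\theta)\rceil$; $k=\lceil\log_2(1/\delta)\rceil$. Players outside $M$ always play as in $f$. Make $k$ passes, each as follows.
>
> 1. In $p^1$, each player of $M$ plays the action outside $f$ with probability $\theta$.
> 2. For $t=1,\dots,T$, obtain $\hat g^t$ from the oracle at $p^t$, and set $p^{t+1}_c\propto p^t_c\exp(\alpha\hat g^t_c/2)$.
> 3. *Round* each player whose action $c\notin f$ has $\sum_{t\le T}p^t_c\le\alpha/(2n)$: make that player follow $f$ in all $T$ rounds. Call the resulting distributions $x^1,\dots,x^T$.
> 4. Record the average of the $x^t$. Replace $f$ by a profile whose actions all have probability at least $\frac12$ in this average.
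>
> Output the final profile $f'$, and the distribution $\mu$ that combines the recorded averages with weights proportional to $1,2,\dots,2^{k-1}$.

Figure 1: Using Multiplicative Weights to confine deficits to one profile

**Proposition 1** *With a $\beta$-oracle, the output of* RELAX$(f,M)$ *satisfies*
$$\mathrm{sur}^{\beta+7\alpha}_c(\mu)\ge\alpha\,\mathbf 1[c\in f']-\delta\,\mathbf 1[c\in f]$$
*for every action $c$ of a player in $M$. Every nonzero marginal $\mu(c)$ is at least $\alpha\delta/(4nT)$.*

**Proof.** Consider one pass, leading from $f$ to $f'$. Put $\psi^t=-\ln(1-p^t_c)\geq 0$. Then
$$\psi^{t+1}-\psi^t=\ln\big(1+p^t_c(e^{\alpha\hat g^t_c}-1)\big)\le\alpha p^t_c(\hat g^t_c+\alpha).$$
Hence $\sum_tp^t_c(\hat g^t_c+\alpha)\ge-\psi^1/\alpha$. This is at least $-2\theta/\alpha$ for $c\notin f$, and at least $-\alpha T/8$ for $c\in f$.

Rounding moves each $p^t$ by at most $\alpha/2$ in total variation, so $g_c(x^t)+\beta+3\alpha\ge\hat g^t_c+2\alpha$. Now consider $\sum_tx^t_c(\hat g^t_c+2\alpha)$.

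- If $c\notin f$ and its player is rounded, the sum is zero.
- If $c\notin f$ and its player is not rounded, it is at least $-2\theta/\alpha+\alpha^2/(2n)=0$.
- If $c\in f$, it is at least $-\alpha T/8-\alpha/(2n)\ge-\alpha T/4$.

Raise the accuracy parameter by a further $4\alpha$. On the actions of $M$, the recorded average then has $\mathrm{sur}^{\beta+7\alpha}\ge2\alpha\mathbf 1_{f'}-\frac\alpha4\mathbf 1_f$.

In $\mu$, the surplus of each pass covers the deficit of the next. The last pass has weight at least $\frac12$, and the first has weight between $\delta/2$ and $2\delta$. This proves the inequality. The bound on marginals follows because each nonzero marginal of a recorded average is at least $\alpha/(2nT)$. $\square$

**Theorem 1** *For every $\epsilon\in(0,1)$, with probability at least $1-n^{-2}$, one can find an $\epsilon$-WSCE with $\tilde O(n^2)$ queries, and a $(\frac12+\epsilon)$-WSCE with $\tilde O(n)$ queries.*

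**Proof.** Take $\alpha=\epsilon/8$ and $\delta=\alpha/2$. Starting from any $f_1$, apply RELAX to $f_t$ and all the players to obtain $\mu_t$ and $f_{t+1}$, for $t=1,\dots,2n+1$.

Each of the $2n$ actions makes at most one last appearance in $f_1,\dots,f_{2n+2}$. So some $s\le2n+1$ has $f_s\subseteq\bigcup_{t>s}f_t$, and
$$\mathrm{sur}^{\beta+7\alpha}\Big(\sum_{t\ge s}\mu_t\Big)\ge\frac\alpha2\sum_{t>s}\mathbf 1_{f_t}-\frac\alpha2\mathbf 1_{f_s}\ge0.$$

An $\alpha$-oracle costs $\tilde O(n)$ queries: sample profiles from $x$, and query them and their neighbors. This gives the first claim.

For the second, fix a player $i$. Let $v_j=u^i(j,x^{-i})-\frac12$, and let $x_j$ be the probability that $i$ plays $j$. For $a\sim x$, the observable quantity $(2a^i-1)(u^i(a)-\frac12)$ has mean $x_1v_1-x_0v_0$. This differs from the advantage $v_1-v_0$ by $|x_0v_1-x_1v_0|\le\frac12$. Thus $\tilde O(1)$ samples implement a $(\frac12+\alpha)$-oracle for all players at once. $\square$

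Together with [9, Theorem 4], this settles the range $\frac12<\epsilon<1$.

## 3 Bounds for the query complexity of $\epsilon$-WSCE, $\epsilon<\frac12$

The two subsections are independent, and each has its own notation.

### 3.1 Lower bound

We hide a chain of players who switch to action 1 one after another. Testing many candidates for the next link at once causes the answer to be *jammed*. Jamming requires some player to use a dominated action, so it does not affect the solution of the game.

**A distribution over payoff functions.** Let $n$ be large, and put
$$r=\lfloor(n/4)^{1/4}\rfloor,\qquad d=\lceil30r\ln n\rceil,\qquad \omega=\lfloor n/(100d)\rfloor .$$
Then $n\le5r^4$. Assign the following roles by a uniformly random permutation of the players.

- There is a *chain* $v_1,\dots,v_{r^4}$. It is cut into $r$ consecutive *periods*, each consisting of $r$ consecutive *blocks* of $r^2$ players.
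- There are *gates* $G_1,\dots,G_r$, each a set of $r^3$ players.
- The remaining players, at least $n/2$ of them, are *dummies*.

In this subsection a profile is described by the set $S$ of players choosing 1. Let $B_t$ consist of the gates before $G_t$ and the chain players of periods $1,\dots,t$. Define
$$\mathrm{load}_t(S)=|S\setminus B_t|+\sum_{\text{blocks }H\text{ of period }t}\min\{|S\cap H|,13\}.$$
For every pair $(t,S)$ draw an independent threshold $\theta_t(S)\in[d,2d]$ with
$$\Pr[\theta_t(S)\le z]=\sin^2\frac{\pi(z-d)}{2d}\qquad(d\le z\le2d).$$
Say that $S$ is *jammed at $t$* if $S\cap G_t\ne\emptyset$ and $\mathrm{load}_t(S)\ge\theta_t(S)$.

Action 0 always pays $\frac12$. Action 1 pays 0 to gate players and dummies. To a chain player $v_j$ of period $t$, action 1 pays 1 if $v_1,\dots,v_{j-1}\in S$ and $S$ is not jammed at any $t'\le t$. Otherwise it pays 0.

Every such game is $\frac12$-dominance-solvable. First delete action 1 of the gate players and dummies. No surviving profile is jammed, so action 0 can then be deleted for $v_1,v_2,\dots$ in turn. By Observation 1, the only $\epsilon$-WSCE for $\epsilon<\frac12$ is the profile in which exactly the chain plays 1.

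**Notation.** Fix a deterministic algorithm making $n^2$ distinct queries. Let $T_j$ be the index of the first query that pays 1 to $v_j$. Put $T_j=\infty$ if there is none, and $T_0=0$. Then $T_0\le T_1\le T_2\le\cdots$.

Let $j_0$ be the number of chain players before the block of $v_j$. Call $j$ *quick* if
$$T_j<\infty,\qquad T_j<T_{j-1}+\omega,\qquad T_j\le T_{j_0}+r^2\omega.$$

**Proposition 2** *For large $n$, each $j$ is quick with probability at most $1/10$.*

**Proof.** Let $v_j$ lie in block $H$ of period $t$. We compare the real run with two artificial runs.

For $J\subseteq H$, let $O_J$ be the set of players outside $G_1\cup\dots\cup G_{t-1}\cup\{v_1,\dots,v_{j_0}\}\cup J$. Put
$$\mathrm{load}^J(S)=|S\cap O_J|+\min\{|S\cap J|,13\}+\sum_{H'}\min\{|S\cap H'|,13\},$$
where $H'$ ranges over the blocks of period $t$ before $H$. The *$J$-answer* to $S$ is computed like the real answer, with two changes:

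- "jammed at $t$" now means only that $\mathrm{load}^J(S)\ge\theta_t(S)$;
- action 1 always pays 0 to $v_j,v_{j+1},\dots$.

In $\mathrm{Run}(J)$, the algorithm receives $\emptyset$-answers up to and including query $T_{j_0}$, and $J$-answers afterwards. Times are measured within the run in question.

Let $O'=O_{H\setminus\{v_j\}}=O_H\cup\{v_j\}$. A query $S$ *touches* $v_j$ if $v_j\in S$ and $|S\cap O'|\le2d$. Let $E$ be the event that $v_j$ is touched by a query whose index lies in $[T_{j-1},T_{j-1}+\omega)$ and is at most $T_{j_0}+r^2\omega$.

*Step 1: the real run versus $\mathrm{Run}(H)$.* Call a query $S$ of $\mathrm{Run}(H)$ that receives a $J$-answer *typical* if:

(a) when $|S\cap O_J|\ge d/2$, it meets $G_t$;

(b) when $|S\cap O_J|\le8d$, it has at most 13 members in each block of period $t$ contained in $O_J$;

(c) when $|S\cap O_J|>8d$, it contains at least $2d$ dummies.

For both $J=\emptyset$ and $J=H$, the queries receiving $J$-answers are determined by the thresholds and the roles outside $O_J$. (For $J=\emptyset$, note that no member of $H$ is paid 1 before time $T_{j_0}$.) Given this information, the roles inside $O_J$ are uniformly random.

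Therefore (a) fails with probability at most $(1-r^3/n)^{d/2}\le n^{-3}$. Condition (b) fails with probability at most $r(16dr^2/n)^{14}\le n^{-3}$. At least half of $O_J$ are dummies, so (c) fails with probability at most $e^{-d}$, by Hoeffding's bound for sampling without replacement. All $n^2$ queries are thus typical with probability $1-o(1)$.

On a typical query the two meanings of "jammed at $t$" agree. If $|S\cap O_J|>8d$, both loads are at least $2d$ and the gate is met. Otherwise the loads are equal by (b). A load of at least $d$ then forces $|S\cap O_J|\ge d-13r\ge d/2$, so the gate is met by (a).

If all queries are typical, the two runs therefore make the same queries through the real time $T_j$, and agree on the payoffs of $v_1,\dots,v_{j-1}$ in these queries. If $T_j<\infty$, query $T_j$ contains $v_j$ and is not jammed at $t$. It thus has fewer than $2d$ members in $O_H$, and touches $v_j$. Hence
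$$\Pr[j\text{ is quick}]\le\Pr_{\mathrm{Run}(H)}[E]+o(1).$$

*Step 2: $\mathrm{Run}(H)$ versus $\mathrm{Run}(H\setminus\{v_j\})$.* Let the *window* consist of the $r^2\omega$ queries after $T_{j_0}$. Let $E'$ be the event that more than $r^2$ of them touch $v_j$. Stop each run at the end of the window, or as soon as a query establishing $E'$ is made, before answering it. The stopped run determines whether $E\cup E'$ occurs.

Condition on all roles and on all thresholds other than $\theta_t$. Each query now involves one fresh random bit, which says whether it is jammed at $t$. In the two runs, the laws of this bit can differ only at touching queries of the window. At any other query of the window, the two loads are equal or are both at least $2d$.

At a touching query the loads differ by at most 1. The affinity $\sum\sqrt{PQ}$ between Bernoulli laws with means $\sin^2a$ and $\sin^2b$, for $a,b\in[0,\pi/2]$, is $\cos(a-b)$. By backward induction over the queries, the two stopped runs have affinity at least
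$$\big(\cos\tfrac{\pi}{2d}\big)^{r^2}=1-o(1).$$
Their total variation distance is therefore $o(1)$.

*Step 3.* $\mathrm{Run}(H\setminus\{v_j\})$ is determined by the thresholds and the roles outside $O'$. Given these, $v_j$ is uniform in $O'$, and $|O'|\ge n/2$. Each query therefore touches $v_j$ with probability at most $4d/n$. So in this run $\Pr[E]\le4d\omega/n\le1/25$, and $\Pr[E']\le1/25$ by Markov's inequality.

Combining the steps, $j$ is quick with probability at most $2/25+o(1)$. $\square$

**Theorem 2** *For every $\epsilon<\frac12$, a randomized algorithm that finds an $\epsilon$-WSCE with probability at least $\frac12$ needs $\Omega(n^{7/4}/\log n)$ queries. This holds even for $\frac12$-dominance-solvable games with payoffs in $\{0,\frac12,1\}$.*

**Proof.** By Yao's principle, consider a deterministic algorithm making $Q<n^2$ queries to our random game. If it outputs a pure profile, make it query that profile. Then pad it to $n^2$ distinct queries. Success implies $T_{r^4}\le Q+1$.

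By Proposition 2 and Markov's inequality, with probability at least $4/5$ at most half the indices are quick.

Suppose $T_{r^4}<\infty$. A block with $m$ indices that are not quick satisfies $T_{j_0+r^2}-T_{j_0}\ge m\omega$. Indeed, either this difference exceeds $r^2\omega$, or each of those indices has $T_j-T_{j-1}\ge\omega$.

So $T_{r^4}\ge\omega r^4/2$ with probability at least $4/5$. It follows that $Q+1\ge\omega r^4/2=\Omega(n^{7/4}/\log n)$. $\square$

### 3.2 Upper bound

**Theorem 3** *For every $\epsilon\in(0,1)$ and every $n$-player binary-action game, an $\epsilon$-WSCE can be found with probability at least $1-n^{-2}$ using $\tilde O(n^{7/4})$ queries. The computation consists of polynomially many arithmetic operations and one linear program of polynomial size.*

Put
$$\alpha=\epsilon/24,\qquad r=n^{1/4},\qquad\rho=r/n=r^{-3}.$$
We may assume that $r$ exceeds a sufficiently large fixed power of $(\ln n)/\alpha$, since otherwise the $\tilde O(n^2)$ bound of Theorem 1 is already $\tilde O(n^{7/4})$. Also put
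$$\sigma=\frac\alpha2\Big(\frac\alpha4\Big)^{\lceil\log_2n\rceil},\qquad K=\frac{24n^2}{\sigma},\qquad\delta=K^{-2}.$$
All calls to RELAX use these values of $\alpha$ and $\delta$. Each makes $\tilde O(1)$ oracle calls, and $T\le n$.

**Trembles.** Let $x$ be a product distribution, $M$ a set of players and $q\in[0,1]^{2n}$. Define the product distribution $x^{q,M}$ as follows. Draw a profile from $x$, and independent bits $\xi_c$ with means $q_c$. For each $i\in M$, overwrite the choice of $i$ by 0 if $\xi_{(i,0)}=1$, and otherwise by 1 if $\xi_{(i,1)}=1$. We also write $\rho$ for the constant vector.

A *plan* $\mu$ is a finite nonnegative combination of pairs $(x,M)$. Let $e(\mu)$ be the total weight of its pairs with $M\neq\emptyset$. Define
$$\mu(c)=\sum\mu_{x,M}\,x_c,\qquad \mu^q=\sum\mu_{x,M}\,x^{q,M},$$
$$F_c(\mu,q)=\frac1{\mu(c)}\sum\mu_{x,M}\,x_c\,g_c(x^{q,M}),\qquad N_c(\mu)=\sum\mu_{x,M}\,x_c\big(g_c(x^{\rho,M})+8\alpha\big).$$
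The *nominal surplus* $N$ ignores the cost of a player's own trembles. It is linear in $\mu$, and $N_c(\mu)\ge-\mu(c)$.

Say that $q$ *repairs* $\mu$ if $q\le2\alpha$ and $F_c(\mu,q)\ge F_c(\mu,\rho)-8\alpha$ whenever $\mu(c)>0$.

**Observation 2** *If $q$ repairs $\mu$, then $\mathrm{sur}^\epsilon(\mu^q)\ge N(\mu)-e(\mu)\,q$.*

**Proof.** We have $x^{q,M}_c=ax_c+b$ with $1-4\alpha\le a\le1$ and $0\le b\le q_c$, where $b=0$ if $M=\emptyset$. For $g=g_c(x^{q,M})$ we have $g+\epsilon\in[-1,2]$, so
$$x^{q,M}_c(g+\epsilon)\ge x_c(g+16\alpha)-b.$$
Sum over the plan and use the definition of repair. $\square$

We use RELAX in two ways.

- An *exact call* moves all players and uses the $\alpha$-oracle of Theorem 1. It costs $\tilde O(n)$. We view its output as a plan of pairs $(x,\emptyset)$.
- A *trembling call on $M$* moves only $M$, in the game whose advantages are $g_c(x^{\rho,M})$. We view its output as a plan of pairs $(x,M)$. Under $x^{\rho,M}$ each action of $M$ has probability at least $\rho/2$. By the Chernoff and Hoeffding bounds, $\tilde O(1/\rho)$ samples give an $\alpha$-oracle for $M$. So the call costs $\tilde O(1/\rho)$.

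In both cases Proposition 1 gives
$$N_c(\mu)\ge\begin{cases}\alpha\mathbf 1[c\in f']-\delta\mathbf 1[c\in f]&\text{if the player of $c$ may move,}\\-\mathbf 1[c\in f]&\text{otherwise.}\end{cases}\tag{1}$$

**Repair processes.** The next proposition, proved in Appendix A, shifts trembles onto actions that the main algorithm has found to be useful, while preserving incentives.

**Proposition 3** *Let $C$ be a set of at most $2n$ coordinates, and let $\kappa=\max\{1,\rho|C|\}$. Consider at most $8n$ functions $F_j(q)=\mathbb E\,\phi_j(\xi)$, where the bits $\xi_c$, $c\in C$, are independent with means $q_c$. Suppose two queries give an unbiased $[-1,1]$-valued estimate of any $\phi_j(\xi)$. There is a process that maintains $q\in[0,2\alpha]^C$ and behaves as follows.*

1. *It initially* holds *every coordinate. Held coordinates have $q_c=\rho$, and a released coordinate is never held again.*
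2. *It runs until it becomes idle. The caller may then* report *any held coordinate. That coordinate is released, and the process again runs until idle.*
3. *Coordinates released without being reported have $q_c=0$.*

*With probability at least $1-n^{-4}$, against any adaptive caller, $F_j(q)\ge F_j(\rho)-4\alpha$ for all $j$ at all times, there are at most $\Lambda\kappa^2$ reports for some $\Lambda=O(\alpha^{-4}\log n)$, and the process makes $\tilde O(n\kappa^2)$ queries.*

We apply this to functions $F_c(\mu,\cdot)$, with trembles outside $C$ fixed at rate $\rho$. To obtain the required estimate, draw $(x,M)$ with probability proportional to $\mu_{x,M}x_c$, draw a profile, apply the trembles, and query both choices of the player of $c$.

Call a process *finished* if it holds at most $\alpha/\rho$ actions when the main loop of Figure 2 ends. We then set $q_c=0$ on those actions too. This changes the law of $\xi$ by at most $\alpha$ in total variation. So each function of a finished process loses at most $6\alpha$ in all.

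**The algorithm.** Figure 2 gives the algorithm, with parameters
$$P=\lceil400r/\alpha\rceil,\qquad I=\lceil16\Lambda r^2/\alpha\rceil,\qquad\ell=\lfloor\alpha/(24\rho I)\rfloor .$$
By our assumption on $r$, we have $\ell\ge2$ and $\alpha/(48\rho)\le I\ell\le\alpha/(24\rho)$. An action is *held* if some process holds it. A process is run until idle as soon as it is started or receives a report.

> **APPROX WSCE**
>
> Give every action a counter, initially 0. Let $f$ be any profile. For *phases* $p=1,\dots,P$:
>
> 1. Reset the set $D$ of *admitted* actions to $f$.
> 2. Run $I$ *intervals*. An interval consists of $\ell-1$ cheap steps followed by an *exact step*, which is an exact call from $f$ with output $f'$.
>    - If $f'$ contains no held action, *keep* the interval: admit $f'$ and set $f=f'$.
>    - Otherwise report one held action of $f'$ to a process holding it, and *discard* the interval: restore $f$ to its value at the start of the interval. Nothing else is restored.
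> 3. Start the *phase process* described below.
>
> Finally, solve the linear program of Lemma 4.
>
> **Cheap step.** Let $A$ be the set of players with both actions admitted. A player whose action outside $f$ is held is *blocked*. Let $U_0$ consist of the players that are neither in $A$ nor blocked.
>
> For $k=0,1,\dots$, make a trembling call on $A\cup U_k$ from $f$, with output $(\mu^k,f^k)$. Let $U_{k+1}$ be the set of players in $U_k$ on which $f^k$ differs from $f$, and let $V$ be the set of their actions in $f^k$.
>
> - (a) If $|U_k|\le\alpha/\rho$, admit $V$, set $f=f^k$ and end the step. Its plan is $\sum_{j\le k}(\alpha/4)^j\mu^j$.
> - (b) Otherwise, if $|U_{k+1}|>|U_k|/2$, the call is a *flood*. Increment the counters of $V$, and admit the actions whose counter reaches $p$. Start a *flood process* for the functions $F_c(\mu^k,\cdot)$ with $\mu^k(c)>0$. Its coordinates are the still unadmitted actions of $U_k$. Restart the cheap step.
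> - (c) Otherwise continue with $k+1$.

Figure 2: Finding an $\epsilon$-WSCE with $\tilde O(n^{7/4})$ queries

The counters are there because a flood may be caused entirely by harmful trembles. An action proposed only by floods is admitted once enough separate floods have supported it.

Number the steps of kept intervals consecutively over the whole run. Step $t$ leads from $f_t$ to $f_{t+1}$ and has plan $\mu_t$. For a kept step $s$ in a phase whose last kept step is $e$, define
$$\nu_s=\sum_{t=s}^eK^{t-e}\mu_t.$$

The coordinates of the phase process are the actions outside $f_{e+1}$ of the players who tremble in some $\mu_t$ of the phase. For each action $c$, let $t_c$ be the last kept step of the phase with $\mu_t(c)>0$, if there is one. The functions of the process are $F_c(\nu_s,\cdot)$ for the steps $s$ of the phase with $t_c-3\le s\le t_c$. There are at most $8n$ of them. A phase with no kept step has no process.

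Three invariants follow from the description.

- Throughout item 2, $f\subseteq D$ and no admitted action is held.
- During phase $p$, every counter is at most $p$. This is because only unadmitted actions have their counters incremented.
- An action is held by at most one flood process and at most one phase process. This is because both actions of a trembling player are unheld when it trembles.

From now on, assume that all oracle calls and all processes meet their guarantees. Since there are fewer than $n$ processes, this can be arranged with probability at least $1-n^{-2}$.

**Lemma 1** *There are at most $\alpha/(24\rho)$ floods, at most half the intervals are discarded, and the algorithm makes $\tilde O(n^{7/4})$ queries.*

**Proof.** The counters sum to at most $2nP$, so the sizes $|U_k|$ of all floods sum to at most $4nP$. A flood process has $1\le\kappa\le\min\{r,\rho|U_k|/\alpha\}$. Hence $\sum\kappa\le4rP/\alpha$ over the floods. In particular there are at most $4rP/\alpha\le\alpha/(24\rho)$ floods.

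A phase process has $\kappa\le2r$, so $\sum\kappa^2\le8Pr^2/\alpha$ over all processes. Each discarded interval causes a report. At most $8\Lambda Pr^2/\alpha\le PI/2$ intervals are therefore discarded.

The processes cost $\tilde O(nPr^2)=\tilde O(nr^3)$ queries, and so do the $PI$ exact steps. There are $\tilde O(n)$ cheap steps, including restarts. In each, $k\le\lceil\log_2n\rceil$, because case (c) halves $U_k$. They cost $\tilde O(n/\rho)=\tilde O(nr^3)$ in total. $\square$

**Lemma 2** *Let $s$ be a kept step, let $e$ be the last kept step of its phase, and let $R_s=f_s\setminus(f_{s+1}\cup\dots\cup f_{e+1})$. Then*
$$N(\nu_s)\ge\tfrac\sigma2\mathbf 1_{f_{e+1}}-2\delta\mathbf 1_{R_s}\qquad\text{and}\qquad e(\nu_s)\le4/K.$$
*If the phase process is finished, its final vector repairs $\nu_s$.*

**Proof.** Each $\mu_t$ has total weight at most 2, and step $e$ is exact. This gives $e(\nu_s)\le4/K$.

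We first show that if the player of $c$ is not blocked at the kept step $t$, then
$$N_c(\mu_t)\ge\sigma\mathbf 1[c\in f_{t+1}]-2\delta\mathbf 1[c\in f_t].\tag{2}$$
For exact steps, in which nobody is blocked, this follows from (1). It also follows from (1) for players in the final set $A\cup U_k$ of a cheap step.

A player in $U_j\setminus U_{j+1}$ with $j<k$ keeps its action. By (1), that action has nominal surplus at least
$$\alpha(\alpha/4)^j-2\delta-\sum_{j'>j}(\alpha/4)^{j'}\ge\sigma-2\delta,$$
and the other action has nonnegative nominal surplus. This proves (2).

Held actions are not released in the middle of an interval. So a player blocked at the kept step $t$ is either blocked at step $t+1$, or step $t+1$ is exact and outputs no held action. Either way, that player uses one and the same action in $f_t,f_{t+1},f_{t+2}$ and throughout $\mu_t$.

Fix $c$, and let $t^*$ be the last $t\in[s,e]$ with $c\in f_{t+1}$. If there is none, then $c$ is unused in every step of $[s,e]$ where its player is blocked, and (2) gives $N_c(\nu_s)\ge-2\delta\mathbf 1[c\in R_s]$.

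Otherwise the player is not blocked at $t^*$, by maximality. Among later steps only $t^*+1$ can have a negative term, and that term is at least $-2\delta$. Earlier steps have $N_c\ge-2$. Therefore
$$N_c(\nu_s)\ge K^{t^*-e}\big(\sigma-2\delta-2\delta K-4/K\big)\ge K^{t^*-e}\sigma/2 .$$
This proves the bound on $N(\nu_s)$.

For the last claim, let $\nu_s(c)>0$, so that $s\le t_c$. If $s\ge t_c-3$, then $F_c(\nu_s,\cdot)$ is a function of the process and loses at most $6\alpha$.

Suppose $s<t_c-3$. Proposition 1 gives $\mu_{t_c}(c)\ge2\sigma\delta/(4nT)\ge K^{-3}$. The steps before $t_c-3$ thus supply at most a $4/K$ fraction of $\nu_s(c)$. So $F_c(\nu_s,\cdot)$ is uniformly within $8/K\le\alpha$ of $F_c(\nu_{t_c-3},\cdot)$, and loses at most $8\alpha$. $\square$

Call phase $p$ *good* if both of the following hold:

- its phase process, if it has one, is finished;
- for every $p'$ with $p<p'\le P$, fewer than $p'-p$ unfinished flood processes were started in phases $p+1,\dots,p'$.

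**Lemma 3** *Some good phase contains a kept step $s$ with $f_s\subseteq\bigcup_{t>s}f_t$.*

**Proof.** Every action is held at most twice, so there are at most $4n\rho/\alpha=4r/\alpha$ unfinished processes.

The number of phases violating the second condition is at most the number of unfinished flood processes. To see this, take the smallest violating $p$ and a witness $p'$. Charge the phases $p,\dots,p'-1$ to the unfinished floods of phases $p+1,\dots,p'$. Then repeat among the phases from $p'$ onwards. No flood is charged twice.

So at most $4r/\alpha$ phases are not good. By Lemma 1, the good phases contain at least $(P/2-4r/\alpha)I\ell>2n$ kept steps. At most $2n$ profiles $f_s$ contain the last appearance of an action. $\square$

**The linear program.** Fix a good phase $p$ and a step $s$ as in Lemma 3. The algorithm can identify both without queries.

Let $b_{p'}$ be the initial profile of phase $p'$, and $D_{p'}$ its final admitted set. Let $b_{P+1}=D_{P+1}$ be the final profile. Let $X$ be the union of the outputs of all exact steps after phase $p$, whether kept or discarded. Every action reported after phase $p$ lies in $X$. Put $Y=X\cup\bigcup_{p'>p}D_{p'}$.

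We list three kinds of vectors $z$. For each, the algorithm knows a nonzero mixture with $\mathrm{sur}^\epsilon\ge z$.

**(E)** For each exact step after phase $p$, leading from $f$ to $f'$, take
$$z=\alpha\mathbf 1_{f'}-\delta\mathbf 1_f.$$
This is valid by (1) and Observation 2.

**(V)** For each trembling call in a phase $p'>p$ that ends in case (a), or is a flood with a finished process, take
$$z=\alpha\mathbf 1_V-\mathbf 1_{b_{p'}}-(\delta+\rho)\mathbf 1_{D_{p'}}-\mathbf 1_X.$$
In case (a), setting the trembles of the at most $\alpha/\rho$ unadmitted actions to zero repairs $\mu^k$. For a flood, use the final vector of its process. In both cases we may take $q\le\rho\mathbf 1_{D_{p'}}+\mathbf 1_X$, setting irrelevant coordinates to zero. A player that may not move has only one admitted action, namely its action in $b_{p'}$. The bound now follows from (1) and Observation 2.

**(P)** For the plan $\nu_s$, take
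$$z=\tfrac\sigma2\mathbf 1_{b_{p+1}}-\tfrac6K\mathbf 1_Y.$$
The choice of $s$ gives $R_s\subseteq Y$. The final vector of the phase process is supported on $b_{p+1}\cup X\subseteq Y$. The bound follows from Lemma 2 and Observation 2.

**Lemma 4** *Some convex combination of the listed vectors is nonnegative.*

**Proof.** Suppose not. Separating their convex hull from the nonnegative orthant gives $y\ge0$ with $\langle y,z\rangle<0$ for every listed $z$. Let
$$Z=\max_{p'>p}y(b_{p'}),\qquad W=\max_{p'>p}y(D_{p'}).$$

By (E), every exact output $f'$ after phase $p$ has
$$y(f')\le\delta W/\alpha.\tag{3}$$
Hence $y(X)\le2n\delta W/\alpha\le\rho W$. Every set $V$ listed in (V) then has $y(V)\le(Z+3\rho W)/\alpha$.

Consider an action admitted through its counter in a phase $p'>p$. The counter was at most $p$ at the end of phase $p$. So the action belongs to the sets $V$ of at least $p'-p$ floods in phases $p+1,\dots,p'$. Since $p$ is good, one of these floods has a finished process.

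Thus $D_{p'}$ is covered by $b_{p'}$, by $X$, by at most $I\ell$ listed sets from case (a), and by the listed sets of floods. By Lemma 1, this uses at most $\alpha/(12\rho)$ sets $V$. Therefore
$$W\le Z+\rho W+\frac{Z+3\rho W}{12\rho}.$$
As $\rho\le\frac14$, we obtain $W\le Z/\rho\le nZ$.

Each $b_{p'}$ with $p'>p$ is either $b_{p+1}$ or an exact output after phase $p$. By (3), the latter have weight at most $\delta nZ/\alpha\le Z/2$. Hence $Z=y(b_{p+1})$.

Every action of $Y$ has weight at most $W$, so the vector (P) satisfies
$$\langle y,z\rangle\ge\frac\sigma2Z-\frac6K\cdot2n\cdot nZ=0.$$
This is a contradiction. $\square$

**Proof of Theorem 3.** Find the combination of Lemma 4 by linear programming. The same combination of the corresponding mixtures is nonzero and has nonnegative surplus. Normalize it and output it, as a mixture of polynomially many product distributions. Lemma 1 bounds the number of queries. $\square$

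Theorems 2 and 3, with Observation 1, also settle the complexity of iterated dominance.

**Corollary 1** *For every fixed $\Delta\in(0,\frac12]$, the randomized query complexity of solving a $\Delta$-dominance-solvable $n$-player binary-action game is $\tilde\Theta(n^{7/4})$.*

## 4 Further work

At $\epsilon=\frac12$ exactly, we know only that the complexity lies between $\Omega(n)$ and $\tilde O(n^{7/4})$. We have not optimized the powers of $\log n$ and $1/\epsilon$.

Theorem 2 extends to any number of actions per player by duplicating actions. The proof of Theorem 3 does use binary actions: a player either has all its deviations monitored or does not move at all. It is open whether the exponent remains $\frac74$ with three actions.

## References

[1] Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM* 63(4) (2016).

[2] Y. Babichenko and S. Barman. Query complexity of correlated equilibrium. arXiv:1306.2437 (2013).

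[3] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS* (2019).

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press (2006).

[5] X. Chen, Y. Cheng and B. Tang. Well-supported versus approximate Nash equilibria: query complexity of large games. arXiv:1511.00785 (2015).

[6] Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. *STOC* (2024).

[7] C. Fang, C.J. Li, Z. Lin and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS* (2018).

[8] D.A. Freedman. On tail probabilities for martingales. *Annals of Probability* 3(1), pp. 100–118 (1975).

[9] P.W. Goldberg and A. Roth. Bounds for the query complexity of approximate equilibria. *ECCC* Report 136 (2013); also *ACM Transactions on Economics and Computation* 4(4) (2016). Numbering follows the report.

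[10] S. Hart and N. Nisan. The query complexity of correlated equilibria. arXiv:1305.4874 (2013).

[11] L.M. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML* (2017).

[12] C.H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM* 55(3) (2008).

[13] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC* (2024).

[14] Y. Wang, D. Kong, Y. Bai and C. Jin. Learning rationalizable equilibria in multiplayer games. arXiv:2210.11402 (2022).

[15] J. Wu, H. Xu and F. Yao. Uncoupled bandit learning towards rationalizability: benchmarks, barriers, and algorithms. arXiv:2111.05486 (2021).

## A Using MW to remove trembles

We prove Proposition 3. For a large absolute constant $C_0$, put
$$\lambda=\frac\alpha\kappa,\qquad\tau=\frac{\lambda\alpha^2}{C_0\ln n},\qquad\eta=\frac{4\ln n}\alpha,\qquad b=\Big\lfloor\frac\tau\rho\Big\rfloor,\qquad R=\Big\lceil\frac{10}{\lambda\tau}\Big\rceil.$$
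Since $\kappa\le2r$, our assumption on $r$ gives $\rho\le\tau\le\alpha$. In particular $b\ge\tau/(2\rho)$.

The process keeps a distribution $w$ over the functions, initially uniform. It works in rounds, and we show that it completes fewer than $R$ of them. A round is as follows.

1. For each held $c$, estimate $d_c=\sum_jw_j\,\partial_cF_j(q)$ to within $\lambda/4$. Call $c$ *low* if its estimate is at most $3\lambda/4$.
2. If at least $b$ coordinates are low, release $b$ of them and set them to zero. Otherwise release and zero all the low coordinates, and become idle. In the latter case, when a coordinate $c$ is reported, release it and increase $q_c$ by $\tau$.
3. Let $\Delta_j$ be the change in $F_j$ during the round. Obtain unbiased estimates $\hat\Delta_j\in[-4\tau,4\tau]$, multiply each $w_j$ by $e^{-\eta\hat\Delta_j}$, and normalize.

A round moves $q$ by at most $2\tau$ in $\ell_1$ norm. To implement item 3, couple the old and new bits $\xi,\xi'$ maximally in each coordinate. They differ with a known probability $\pi\le2\tau$. Sample them conditional on differing, and return $\pi$ times an estimate of $\phi_j(\xi')-\phi_j(\xi)$. This costs $O(n)$ queries for all $j$ together. All estimates use fresh randomness.

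**Correctness.** Each $F_j$ is multilinear, with first derivatives bounded by 2 and second derivatives bounded by 4. Low coordinates have $d_c\le\lambda$, and a reported coordinate has $d_c\ge\lambda/2$. By Taylor's theorem, a round that zeroes $m$ coordinates satisfies
$$\sum_jw_j\Delta_j\ge-\lambda\rho m+\frac{\lambda\tau}2\mathbf 1[\text{the round has a report}]-8\tau^2.$$
Sum this over any initial sequence of at most $R$ rounds, containing $E$ reports. Since $\lambda\rho|C|\le\alpha$ and $8\tau^2R\le\alpha$, the total is at least $E\lambda\tau/2-2\alpha$.

For $m'$ experts and losses in an interval of length $8\tau$, Multiplicative Weights has regret at most $(\ln m')/\eta+8\eta R\tau^2$ over at most $R$ rounds [4, Theorem 2.2]. For the losses $\hat\Delta_j$, this is at most $\alpha/2+O(\alpha/C_0)$.

By Azuma's inequality, replacing $\hat\Delta$ by $\Delta$ in the regret bound costs $O(\tau\sqrt{R\ln n})=O(\alpha/\sqrt{C_0})$. This holds for all $j$ and all initial sequences, except with probability $n^{-5}$. For large $C_0$ we conclude that
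$$F_j(q)-F_j(\rho)\ge E\lambda\tau/2-3\alpha\qquad\text{for every }j.\tag{4}$$

The left side is at most 2, so $E\le5/(\lambda\tau)=O(\kappa^2\alpha^{-4}\log n)$. The rounds without a report number at most $|C|/b\le2\alpha/(\lambda\tau)$. Hence fewer than $R$ rounds are ever completed. An incomplete round changes $F_j$ by at most $4\tau\le\alpha$. So (4) gives $F_j(q)\ge F_j(\rho)-4\alpha$ at all times.

**Estimating the derivatives.** It remains to implement item 1 with $\tilde O(n)$ queries per round on average. Let $J\sim w$, and put $\chi_c=(\xi_c-\rho)/(\rho(1-\rho))$. For every held $c$,
$$d_c=\mathbb E[\phi_J(\xi)\chi_c],\qquad|\chi_c|\le1/\rho,\qquad\mathbb E\chi_c^2\le2/\rho.$$
One sample serves all held coordinates. By Bernstein's inequality, $O(\ln n/(\rho\lambda^2))$ samples estimate all the $d_c$ to within $\lambda/8$. We compute such a fresh estimate once every $\lceil\kappa\rceil$ rounds.

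In the other rounds we estimate only the change in $d_c$. Couple the pairs $(J,\xi)$ and $(J',\xi')$ of consecutive rounds, using independent maximal couplings for the index and for each bit. They differ with a known probability $\pi=O(\eta\tau)+2\tau=O(\lambda)$. Conditional on differing, the bits of the coordinates still held agree, and they remain independent with mean $\rho$. The change in $d_c$ equals
$$\pi\,\mathbb E\big[(\phi_{J'}(\xi')-\phi_J(\xi))\,\chi_c\ \big|\ (J,\xi)\ne(J',\xi')\big].$$
A single-sample estimate of this change has magnitude $O(\lambda/\rho)$ and variance $O(\lambda^2/\rho)$.

Average $B$ samples in each round, and add the result to the previous estimate. Between fresh estimates, the accumulated error is a martingale with increments $O(\lambda/(\rho B))$ and total conditional variance $O(\kappa\lambda^2/(\rho B))$.

Freedman's inequality [8] says that a martingale with increments at most $h$ in absolute value, and total conditional variance at most $v$, ever deviates by $a$ with probability at most $2\exp(-a^2/(2v+2ha))$. So $B=O(\kappa\ln n/\rho)$ keeps the accumulated error below $\lambda/8$. With suitable constants, all the derivative estimates in all $R$ rounds are accurate except with probability $n^{-5}$.

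Both kinds of estimate cost $\tilde O(\kappa/\rho)$ queries per round on average, and $\kappa/\rho\le2n$. The total is $\tilde O(nR)=\tilde O(n\kappa^2)$. $\square$
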